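# Spurious valleys of dictionary learning algorithms for sparse representations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mailhé and Plumbley observed that MOD and K-SVD often miss the generating dictionary even when they are given the true support, and that a fixed step gradient descent (Sparsenet) cures the problem. We prove that such behavior is caused by an obstruction that no analysis of fixed points can detect. For every incoherent tight frame of redundancy at least two and every large enough random training set, the cost function has exponentially many valleys that contain no critical point. MOD and K-SVD cannot leave them. Yet each valley contains an open set from which Sparsenet converges geometrically to the generating dictionary. We find the sharp distance from that dictionary to the nearest valleys, and show that in them the coefficients of MOD and K-SVD diverge. The obstruction can persist when the support is unknown: K-SVD with exact sparse coding need not converge to a local minimum.**

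***Index Terms*—Dictionary learning, K-SVD, Nonconvex optimization, Sparse coding**

## I. Introduction

A sparse representation writes a signal as a combination of a few *atoms* taken from a *dictionary*. When the dictionary has to be learnt from examples, the usual approach alternates between updating the coefficients and updating the atoms. Sparsenet [1] updates the atoms by a gradient step. The Method of Optimal Directions (MOD) [2] and K-SVD [3] use exact minimizations instead.

Mailhé and Plumbley [4] compared these algorithms when the support of the coefficients is known, and proved that K-SVD has the fewest fixed points. Their experiments revealed effects that this result does not explain. MOD and K-SVD reached a global minimum in only 4% and 20% of the runs. The failed K-SVD runs kept evolving very slowly for tens of thousands of iterations. Running Sparsenet before K-SVD raised the success rate to 98% (see also [5]).

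Our main result is that these three kinds of behavior provably occur in the standard random model, however much data is available. Let the generating dictionary be any unit norm tight frame with $M\ge2D$ atoms in dimension $D$ and coherence $\mu$. Let the sparsity satisfy $2\le K\le\kappa/\mu$ for a small constant $\kappa$.

- For all large sample sizes $N$, the cost has at least $2^{M/8}-1$ valleys without critical points. MOD and K-SVD never leave them, and in some the SNR stays below 10 dB. Each contains an open set from which Sparsenet recovers the dictionary (Theorem 5 and Corollary 1).
- Measure distance by the $\ell_2$ norm of the sines of the angles between learnt and true atoms, and let $N\ge M^4$. All three algorithms converge from distance slightly below 1, and valleys appear at distance close to 1. In those valleys the coefficients of MOD and K-SVD diverge, and the error does not approach its limit faster than $1/t$ (Theorems 1–4).

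For the union of the Dirac and Hadamard bases, we also prove divergence with an unknown support and exact sparse coding, from initial atoms within $2/\sqrt K$ of the true ones (Theorem 6).

The idea that dictionary updates stall near singular dictionaries is due to Dai, Xu and Wang [6], who supported it with examples and experiments. Similar degeneracies are known for tensors [7]. Spurious valleys were studied for neural networks in [8]. Le, Riccietti and Gribonval [9] constructed matrices whose fixed support factorization has such valleys, and gave conditions on the support that exclude them. Our valleys occur for typical noiseless data. They also differ from the bad configurations of [10], which involve wrong supports. The local convergence results of [11], [12] apply under conditions that keep the coefficients bounded.

## II. Problem and algorithms

Let $Y$ be a $D\times N$ training matrix. A dictionary is a $D\times M$ matrix $\Phi$ with unit columns $\varphi_m$. The coefficient matrix $X$ has columns $x_n$ and rows $x^m$, and the cost is
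$$f(\Phi,X)=\|Y-\Phi X\|_F^2 .$$
An index set used as a subscript selects columns. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $P_W$ for the orthogonal projector on a subspace $W$.

**Problem 1** (Unknown support). *Minimize $f$ with at most $K$ non-zero entries in each $x_n$.*

**Problem 2** (Known support). *Given sets $S_1,\dots,S_N$, minimize $f$ with $\operatorname{supp}x_n\subseteq S_n$ for all $n$.*

We study Problem 2 until Section VII. Let $T_m=\{n:m\in S_n\}$. A dictionary is *regular* if every $\Phi_{S_n}$ has full column rank. Points that differ by changing the signs of an atom and of its row are identified.

### A. Algorithms

Each iteration first sets $x_n\leftarrow\Phi_{S_n}^+y_n$ on $S_n$ and $R\leftarrow Y-\Phi X$. It then updates the dictionary.

1) *Sparsenet* replaces every $\varphi_m$ by $\varphi_m+\alpha Rx^{mT}$ and normalizes it. All atoms use the same residual, as in [1]. The variant in [4] recomputes $R$ after each atom.

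2) *MOD* replaces $\Phi$ by $YX^+$ and normalizes the atoms. We rescale the rows of $X$ accordingly, which does not affect the next iteration.

3) *K-SVD* replaces $\varphi_mx^m_{T_m}$, for each $m$ in turn, by a best rank one approximation of $(R+\varphi_mx^m)_{T_m}$, and updates $R$.

Unless stated otherwise, $X$ and $R$ denote the least-square coefficients and residual of $\Phi$. The critical points of $f$ are the points with least-square coefficients and $RX^T=0$ [4].

### B. Descent algorithms and valleys

We call an algorithm a *descent algorithm* if consecutive iterates are joined by a continuous path of admissible pairs $(\Phi,X)$ along which $f$ does not increase.

A *spurious valley* is a non-empty set of admissible pairs that is both open and closed in some sublevel set $\{f<t\}$, and on which the infimum of $f$ exceeds its global infimum. A descent algorithm started in a valley stays in it. We say that $\Phi$ lies in a valley if it does so with its least-square coefficients.

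**Lemma 1.** *MOD and K-SVD are descent algorithms.*

*Proof:* The coefficient update and the MOD update minimize convex functions, so $f$ does not increase along the corresponding segments. For MOD, transfer the norm of each atom to its row along the way. If the segment of an atom meets 0, it stays on one line, and we keep the atom fixed and transfer the signed factor instead.

For K-SVD, let $H=(R+\varphi_mx^m)_{T_m}$ and let $v$ be its new atom, with $v^T\varphi_m\ge0$. First move the row linearly to $\varphi_m^TH$. Then rotate the atom to $v$ along a great circle, keeping the row optimal. Writing the atom as $v\cos\theta+w\sin\theta$ with $w\perp v$, the captured energy is $\|H^Tv\|^2\cos^2\theta+\|H^Tw\|^2\sin^2\theta$. It does not decrease as $\theta$ goes to 0. ■

### C. An example

Take $D=M=2$ and unit vectors $a_1,a_2$ at angles $0$ and $\pi/4$. The signals are $a_1$ with support $\{1\}$, $a_2$ with support $\{2\}$, and the two columns of $2I$ with support $\{1,2\}$.

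Let the learnt atoms have angles $\theta_1$ and $\pi/4+\theta_2$, modulo $\pi$. The least-square error is $\sin^2\theta_1+\sin^2\theta_2$ if they are not collinear, and at least 4 if they are. The square $|\theta_1|+|\theta_2|<\pi/2$, where the first expression is below 1, is therefore cut by a wall at $\theta_1-\theta_2=\pi/4$. Beyond the wall the atoms are in the wrong order and cannot pass each other. This part is a spurious valley, and it covers $1/8$ of all dictionaries.

Sparsenet does not see the wall, because the last two residuals vanish. For $0<\alpha\le1$ it multiplies $\tan\theta_m$ by $(1-\alpha\cos^2\theta_m)/(1+\alpha\sin^2\theta_m)$, and only a null set of orbits ever lands on the wall. On $L$ copies of the example with disjoint sets of atoms and a uniform random start, Sparsenet succeeds almost surely. A descent algorithm succeeds with probability at most $(7/8)^L$.

When $K<D$, singular dictionaries have codimension at least two and no longer separate anything. We will show that the walls survive nonetheless, because the signals shared by a group of atoms hold its span in place.

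## III. Signal model

### A. Assumptions

From now on $Y=AB$, where $A$ is a dictionary with atoms $a_m$ and the column $b_n$ of $B$ has support $S_n$ of size $K\ge2$. The minimum of $f$ is thus 0. Let $\nu=NK/M$ and $\mu=\max_{l\ne m}|a_l^Ta_m|$. The Gram matrix of any $q$ atoms of $A$ is within $q\mu$ of the identity.

Let $B_{[l]}$ be $B_{T_l}$ with its row $l$ set to zero. The data are *$\delta$-balanced* if
$$\|\nu^{-1}BB^T-I\|\le\delta,\qquad \|A\|^2\|B_{[l]}\|^2\le\delta\nu\quad\text{for all }l. \tag{1}$$

Let $J$ be a set of $k\ge2$ atoms, and let $T_J=\{n:J\subseteq S_n\}$. We call $J$ a *group* if the smallest eigenvalue $\lambda$ of $A_J^TA_J$ is simple and has an eigenvector $z$ with entries $\pm k^{-1/2}$. We write $\gamma$ for the gap to the next eigenvalue, and extend $z$ by zeros. Any pair with $a_i^Ta_j\neq0$ is a group, with $\gamma=2|a_i^Ta_j|$.

Put $\beta=z^TB_{T_J}$. The group is *linked* if $\beta\ne0$ and
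$$\|B_{T_J}\|\le2\|\beta\|,\qquad \|A\|^2\!\!\sum_{n\in T_J\cap T_l}\!\!\beta_n^2\le2\delta\|\beta\|^2\quad\text{for all }l\notin J. \tag{2}$$

In the *random model*, the $S_n$ are independent uniform $K$-subsets. The non-zero coefficients are independent, and are either all standard Gaussian or all uniform signs. In this model we set $\delta=2K\|A\|^2/M$.

**Lemma 2.** *In the random model with $M$ large enough and $N\ge M^4$, with probability at least $1-1/M$, the data are $\delta$-balanced and every non-orthogonal pair is linked.*

*Proof:* Let $p=K/M$ and $p_2=K(K-1)/(M(M-1))$. For a pair $J$ we have $\mathbb E\,BB^T=\nu I$ and $\mathbb E\|\beta\|^2=Np_2$, and
$$\mathbb E\,B_{[l]}B_{[l]}^T\preceq p\nu I,\qquad \mathbb E\,B_{T_J}B_{T_J}^T\preceq Np_2I,\qquad \mathbb E\!\!\sum_{n\in T_J\cap T_l}\!\!\beta_n^2\le pNp_2 .$$
It is enough that $\|BB^T-\nu I\|\le p\nu$, that $\|\beta\|^2\ge Np_2/2$, and that the last three quantities are at most twice their bounds.

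Truncate the coefficients at a large multiple of $\sqrt{\log N}$. This changes the data with probability below $1/(2M)$ and changes the means negligibly. Each quantity is then a sum of independent positive semidefinite terms of norm $O(K\log N)$. By the matrix Chernoff inequality [13], each of the $O(M^3)$ requirements fails with probability at most $2M\exp(-N/(CM^3\log N))$, for an absolute constant $C$. ■

### B. Approximation of the cost function

For a dictionary $\Phi$, let $c_m=a_m^T\varphi_m$ and $\Lambda=\operatorname{diag}(c_m)$. Define
$$E=A-\Phi\Lambda,\qquad d(\Phi)=\|E\|_F,\qquad F(\Phi)=\nu^{-1}\|R\|_F^2,\qquad G=\nu^{-1}RX^T .$$
The column $e_m$ of $E$ is orthogonal to $\varphi_m$, and its norm is the sine of the angle between $a_m$ and $\varphi_m$. At a regular dictionary, the gradient of $F$ is $-2G$. If all $c_m\ne0$, then for $|S|\le K$,
$$\sigma_{\min}(\Phi_S)\ge\sigma_{\min}(A_S-E_S)\ge\sqrt{1-K\mu}-\|E_S\|_F. \tag{3}$$

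**Lemma 3.** *Let the data be $\delta$-balanced with $\delta\le1$, and let $d=d(\Phi)\le2\|A\|$. Restrict $B$, $X$ and $R$ either to all signals, or to those outside $T_J$ for some group $J$. Suppose that $\sigma_{\min}(\Phi_{S_n})\ge\sigma>0$ for these signals. Then, with constants depending only on $\sigma$:*

*(a) $\nu^{-1}\|R\|_F^2=(1+O(\delta))\,d^2$;*

*(b) $\|X-\Lambda B\|_F=O(\sqrt{\delta\nu}\,d)$;*

*(c) $\|\nu^{-1}RX^T-E\Lambda\|_F=O(\sqrt\delta\,d)$;*

*(d) $\|(R+\varphi_mx^m-a_mb^m)_{T_m}\|_F=O(\sqrt{\delta\nu}\,d)$ for every $m$.*

*Proof:* For distinct $i,j\in J$, each row of $B_{T_J}$ is part of a row of $B_{[i]}$ or $B_{[j]}$. Hence $\|B_{T_J}\|^2\le2\delta\nu$, and the restricted $B$ satisfies $\|\nu^{-1}BB^T-I\|\le3\delta$. Choosing signs so that $c_m\ge0$ shows that $\|\Phi\|\le\|A\|+\sqrt2d\le4\|A\|$.

Since $y_n=\Phi\Lambda b_n+Eb_n$, we have
$$X=\Lambda B+\Xi,\qquad R=EB-\Phi\Xi,\qquad \xi_n=\Phi_{S_n}^+Eb_n .$$
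The relation $\varphi_l^Te_l=0$ and (1) give
$$\sum_n\|\Phi_{S_n}^TEb_n\|^2\le\sum_l\|\varphi_l^TEB_{[l]}\|^2\le\frac{\delta\nu}{\|A\|^2}\|\Phi^TE\|_F^2\le16\delta\nu d^2 .$$
So $\|\Xi\|_F$ and $\|\Phi\Xi\|_F$ are $O(\sqrt{\delta\nu}\,d)$. This proves (b). It also proves (a), since $\|R\|_F^2=\|EB\|_F^2-\|\Phi\Xi\|_F^2$. Together with $\|EB_{[m]}\|_F\le\sqrt{\delta\nu}\,d$, it proves (d).

For (c), write $RX^T=EBB^T\Lambda-\Phi\Xi B^T\Lambda+R\Xi^T$. The first two terms sum to $\nu E\Lambda+O(\sqrt\delta\,\nu d)$. Column $m$ of the last term has norm at most $\|R_{T_m}\|_F\|\xi^m\|$, and
$$\|R_{T_m}\|_F\le\|EB_{T_m}\|_F\le\|b^m\|+d\|B_{[m]}\|=O(\sqrt\nu).\qquad\blacksquare$$

## IV. Basin of the generating dictionary

### A. Effect of one iteration

Write the Sparsenet step as $\alpha=\tau/\nu$ with $0<\tau\le1$. Column $g_m$ of $G$ is orthogonal to $\varphi_m$, so the vector
$$\varphi_m+\tau g_m=(1-\tau c_m^2)\varphi_m+\tau c_ma_m+\tau(g_m-c_me_m) \tag{4}$$
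has norm at least 1. Normalizing it cannot increase its distance to a subspace. Using the line of $a_m$, we see that the next dictionary satisfies
$$d(\Phi')\le\big(1-\tau\min_mc_m^2\big)\,d(\Phi)+\tau\|G-E\Lambda\|_F. \tag{5}$$

For the other two algorithms, we compare the gradient with the decrease $\Delta=\nu F(\Phi)-\nu F(\Phi')$.

**Lemma 4.** *Let $\|R\|_F^2\le4\nu$. For K-SVD, suppose also that the singular values of each $(R+\varphi_mx^m)_{T_m}$ satisfy $\sigma_1\ge\sqrt\nu/2$ and $\sigma_2\le\sigma_1/4$. Then an iteration of MOD or K-SVD satisfies*
$$\|RX^T\|_F\le C\|X\|_F\sqrt\Delta,$$
*where $C$ depends only on $M$. If $\Delta\le\nu/(800M)$, each K-SVD update changes $\varphi_mx^m$ by at most $\sqrt{2\Delta}$ in Frobenius norm.*

*Proof:* Optimizing one unnormalized atom with fixed coefficients decreases $f$ by $\|Rx^{mT}\|^2/\|x^m\|^2$. MOD does at least as well, which settles its case.

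For K-SVD we may assume $\Delta\le\nu/(800M)$, since otherwise the bound follows from $\|R\|_F^2\le4\nu$. Let $H$ be a matrix with best rank one approximation $H_1$, and let $L$ have rank at most one. Then
$$\|H-L\|_F^2-\|H-H_1\|_F^2\ge\Big(1-\frac{\sigma_2(H)}{\sigma_1(H)}\Big)\|L-H_1\|_F^2. \tag{6}$$
This is clear if $\sigma_2=0$. Otherwise it follows by expanding the squares, because $H_1$ is also a best rank one approximation of $H_1+(\sigma_1/\sigma_2)(H-H_1)$.

We use induction along the sweep. If the earlier updates had $\sigma_2/\sigma_1\le1/2$, then by (6) they changed the residual by at most $\sqrt{2M\Delta}\le\sqrt\nu/20$ in total. The next update therefore also has $\sigma_2/\sigma_1\le1/2$, and (6) gives the last claim. The row $x^m$ is unchanged until its own update. The first sentence of the proof then gives $\|Rx^{mT}\|\le(1+\sqrt{2M})\sqrt\Delta\,\|x^m\|$. ■

### B. Convergence below distance one

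**Theorem 1.** *For every $\eta\in(0,1)$ there is $\kappa>0$ with the following property. Let the data be $\delta$-balanced, with $K\mu\le\kappa$ and $\delta\le\kappa$. From any dictionary with $d(\Phi)\le1-\eta$, MOD, K-SVD and Sparsenet with $0<\alpha\le1/\nu$ all converge geometrically to $A$.*

*Proof:* On the set $d\le1-\eta/2$ we have $c_m^2\ge\eta/2$, and (3) gives $\sigma_{\min}(\Phi_{S_n})\ge\eta/4$. So Lemma 3 applies to all signals. For Sparsenet, (5) and Lemma 3(c) give $d(\Phi')\le(1-\tau\eta/4)\,d(\Phi)$.

By Lemma 3(a), the initial value of $F$ is smaller than all its values on $d=1-\eta/2$. A descent algorithm therefore stays in $d<1-\eta/2$. There $\|X\|_F$ is bounded, and Lemma 3(a,c) gives $\|G\|_F^2\ge\eta F/4$. Lemma 3(d) provides the singular value hypothesis of Lemma 4. Each iteration of MOD or K-SVD thus removes a fixed fraction of $F$, and $d^2\le2F$. ■

## V. Valleys of MOD and K-SVD

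### A. Singular dictionary of a group

Let $J$ be a group and let $u=Az/\sqrt\lambda$, a unit vector. Let $\Phi^\circ$ be obtained by normalizing the columns of $A(I-zz^T)$. The atoms in $J$ are projected on $u^\perp$ and become linearly dependent, while the others are unchanged. We have
$$A=\Phi^\circ\Lambda^\circ+\sqrt\lambda\,uz^T,\qquad d(\Phi^\circ)^2=\lambda\in[1-k\mu,1], \tag{7}$$
with $c_m^\circ=\sqrt{1-\lambda/k}$ for $m\in J$.

In this section $2\le k\le K$, and $\Phi$ lies in the ball $\|\Phi-\Phi^\circ\|_F\le r$. Both $r$ and $K\mu$ are small in terms of $k$. In particular $c_m\ge2/3$, $\gamma\le1$ and $|d(\Phi)-\sqrt\lambda|\le r$.

If $|S|\le K$ and $S$ does not contain $J$, then
$$\sigma_{\min}(\Phi_S)\ge\frac1{2\sqrt k},\qquad \|P_{\operatorname{span}\Phi_S}u\|\le\frac12. \tag{8}$$
Indeed, a vector $v$ supported on $S$ misses a coordinate of $J$, so $\|(I-zz^T)v\|^2\ge\|v\|^2/k$. This gives $\sigma_{\min}(\Phi_S)\ge\sqrt{(1-2K\mu)/k}-r$. The second bound then follows from $\|\Phi_S^Tu\|\le r+2K\mu$.

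The "wrong order" of the example becomes the condition $\det(A_J^T\Phi_J)<0$. On that side, $\Phi^\circ$ is the closest dictionary to $A$.

**Lemma 5.** *If $\det(A_J^T\Phi_J)\le0$, then $d(\Phi)^2\ge\lambda+\gamma\|\Phi-\Phi^\circ\|_F^2/C$ for an absolute constant $C$.*

*Proof:* The determinant of $A_J^T(A_J-tE_J)$ is positive at $t=0$ and non-positive at $t=1$. So there are $t\in(0,1]$ and a unit vector $v$ supported on $J$ with $\|Av\|^2=t\langle Av,Ev\rangle$. Hence
$$d^2-\lambda=\|E-t^{-1}Avv^T\|_F^2+(t^{-2}-1)\|Av\|^2+(\|Av\|^2-\lambda).$$
The second term is at least $(t^{-1}-1)^2\|Av\|^2$, and the third is at least $\frac\gamma2\|vv^T-zz^T\|_F^2$. By the triangle inequality, $\|E-Azz^T\|_F^2=O((d^2-\lambda)/\gamma)$. Finally, $E-Azz^T=\Phi^\circ\Lambda^\circ-\Phi\Lambda$, and normalizing columns of norm at least $2/3$ is a Lipschitz operation. ■

### B. Existence of a valley

**Theorem 2.** *For every $k\ge2$ and every small enough $r>0$ there is $\kappa>0$ with the following property. Let the data be $\delta$-balanced, and let $J$ be a linked group of size $k$. If $K\mu\le\kappa$ and $\delta\le\kappa\gamma$, there is a spurious valley $\mathcal V$ whose dictionaries are regular and satisfy*
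$$\|\Phi-\Phi^\circ\|_F<r/2,\qquad \operatorname{dist}(u,\operatorname{span}\Phi_J)<9r,\qquad F\ge\tfrac12,\qquad \|G\|_F\ge\tfrac18 .$$
*In particular, $\mathcal V$ contains no critical point.*

Since $d\le1+r$ on $\mathcal V$, the constant 1 in Theorem 1 is sharp for every descent algorithm.

*Proof:* The function $F$ is discontinuous at singular dictionaries. We remove the discontinuity by making the span of the group a separate variable.

*1) Extension of the cost.* Let $\mathcal R$ be the compact set of pairs $(\Phi,W)$, where $W$ is a $k$-dimensional subspace containing the columns of $\Phi_J$, and
$$\|\Phi-\Phi^\circ\|_F\le r,\qquad s:=\operatorname{dist}(u,W)\le9r,\qquad \det(A_J^T\Phi_J)\le0 .$$
By (7), $\|(I-P_W)A_J\|_F\le10r$. Let $\Phi^W$ be $\Phi$ with $\varphi_m$ replaced by the normalized $P_Wa_m$ for $m\in J$. Then $d(\Phi^W)\le11r$, so $\sigma_{\min}(\Phi^W_{S_n})\ge1/2$ by (3). In particular $A_J^T$ is injective on $W$, and the determinant vanishes exactly when $\Phi_J$ is singular.

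Define $\tilde F=F_0+F_1$ on $\mathcal R$. Here $\nu F_0(\Phi)$ is the least-square error of the signals outside $T_J$ over $\Phi$, and $\nu F_1(\Phi,W)$ is that of the signals in $T_J$ over $\Phi^W$. By (8), $\tilde F$ is continuous. We have $\tilde F\le F$, with equality when $\Phi_J$ has full rank. Let $F_*$ be the minimum of $\tilde F$.

*2) Minimizers are close to $\Phi^\circ$.* Lemma 3(a) gives $F_0=d^2+O(\delta)$. At $(\Phi^\circ,\operatorname{span}A_J)$ we have $F_1=0$, so $F_*\le\lambda+O(\delta)$. By Lemma 5, $F_*\ge\lambda-O(\delta)\ge1/2$, and every minimizer satisfies $\|\Phi-\Phi^\circ\|_F^2=O(\delta/\gamma)<r^2/4$.

*3) Minimizers are singular.* Let $V$ have columns $v_m=P_We_m$ for $m\in J$ and 0 otherwise. It is a tangent direction with $3/4\le\|V\|_F^2\le4$. Moving along $V$ keeps the group in $W$ and leaves $F_1$ unchanged. By Lemma 3(c), the derivative of $\tilde F$ along $V$ is
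$$-2\sum_{m\in J}c_m\|v_m\|^2+O(\sqrt\delta)\le-\tfrac12. \tag{9}$$
So every minimizer has zero determinant. Also $\|G\|_F\ge1/8$ at every regular point of $\mathcal R$.

*4) The shared signals hold $W$ in place.* For $n\in T_J$, let $Q_n$ be the projector on the orthogonal complement of $\operatorname{span}\Phi^W_{S_n}$. By (7),
$$Q_ny_n=Q_n(\Phi^\circ-\Phi)\Lambda^\circ b_n+\sqrt\lambda\,\beta_nQ_nu. \tag{10}$$
By (2), the first terms form a matrix of Frobenius norm at most $2r\|\beta\|$. With $u'=(I-P_W)u$ we have
$$s^2\ge\|Q_nu\|^2\ge s^2-4\sum_{l\in S_n\setminus J}(\varphi_l^Tu')^2 .$$
Multiply by $\beta_n^2$ and sum over $n$. By (2) and $\|\Phi\|\le4\|A\|$, the subtracted terms total at most $128\delta s^2\|\beta\|^2$. Therefore
$$(s/2-2r)\|\beta\|\le\sqrt{\nu F_1}\le(s+2r)\|\beta\|. \tag{11}$$
If $\Phi_J$ is singular, we can choose $W$ to contain $u$ without changing $F_0$, and then $\nu F_1\le4r^2\|\beta\|^2$. By (11), every minimizer has $s\le8r$.

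*5) Singular dictionaries form a wall.* Let $\Phi$ be in the ball, with $\Phi_J$ singular. For $n\in T_J$, one atom of $J$ can be removed from $\Phi_{S_n}$ without changing its span. Apply (10) with the projector on the complement of that span, and use (8). The actual error on $T_J$ is at least $(\sqrt{3\lambda}/2-2r)^2\|\beta\|^2$. Comparing with a choice of $W$ that contains $u$ gives
$$\nu F(\Phi)\ge\nu F_*+\|\beta\|^2/2. \tag{12}$$

*6) The valley.* By compactness, for every small enough $h\in(0,\|\beta\|^2/(4\nu))$ we have $\tilde F\ge F_*+h$ wherever $\|\Phi-\Phi^\circ\|_F\ge r/2$ or $s=9r$. Let $\mathcal V$ be the open set of admissible pairs with
$$\|\Phi-\Phi^\circ\|_F<r/2,\quad \det(A_J^T\Phi_J)<0,\quad \operatorname{dist}(u,\operatorname{span}\Phi_J)<9r,\quad f<\nu(F_*+h).$$

This set is not empty. At a minimizer $\Phi_J$ has rank $k-1$. Moving one atom slightly inside $W$, off the span of the others, gives the determinant either sign.

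It is also closed in $\{f<\nu(F_*+h)\}$. Take a sequence in $\mathcal V$ that converges in this sublevel set, and pass to a subsequence along which the spans converge to some $W$. The limit $(\Phi,W)$ is in $\mathcal R$ and has $\tilde F<F_*+h$, so $\|\Phi-\Phi^\circ\|_F<r/2$ and $s<9r$. By (12), $\Phi_J$ has full rank. Hence the limit is in $\mathcal V$.The bounds on $F$ and $G$ were obtained in steps 2 and 3. ■

### C. Divergence of MOD and K-SVD

The algorithms can neither leave the valley nor stop in it. Let $X_t$ and $f_t$ be the coefficients and the cost after the $t^{th}$ coefficient update, and let $f_\infty=\lim f_t$.

**Theorem 3.** *Take $h$ small enough in the construction above. If MOD or K-SVD starts in $\mathcal V$, then*
$$f_\infty\ge\nu/2,\qquad \sum_t\|X_t\|_F^{-2}<\infty,\qquad \limsup_{t\to\infty}\ t\,(f_t-f_\infty)>0 .$$
*In particular, $\|X_t\|_F\to\infty$.*

*Proof:* In this proof, constants may depend on the data but not on $h$ or $t$. The iterates stay in $\mathcal V$ by Lemma 1, which gives the first claim.

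Let $\varepsilon=\sigma_{\min}(\Phi_J)$. All minimizers of $\tilde F$ are singular, so $\varepsilon$ is uniformly small on $\mathcal V$ when $h$ is small. Removing the last singular component of $\Phi_J$ and renormalizing gives a singular dictionary in the ball. It changes the residual by at most $\varepsilon\|X\|_F$. By (12) it raises the cost by at least $\|\beta\|^2/4$, so $\varepsilon\|X\|_F\ge1/C$. Expressing $\Phi_J$ in the basis $\Phi_J^W$ and using (8), we obtain
$$\min_n\sigma_{\min}(\Phi_{S_n})\ge\varepsilon/C\ge1/(C'\|X\|_F). \tag{13}$$

We next check the hypothesis of Lemma 4. For $m\in J$, applying (8) to $S_n\setminus\{m\}$ gives $\|X\|_F\le C(1+\|x^m\|)$. Thus $\|x^m\|$ is much larger than $\|R\|_F$ when $h$ is small, which suffices. For $m\notin J$, apply Lemma 3(d) to $\Phi$ outside $T_J$ and to $\Phi^W$ on $T_J$. On $T_J$, these two dictionaries give the same residual and the same coefficients for atom $m$.

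Lemma 4 and $\|G\|_F\ge1/8$ now give $\Delta_t:=f_t-f_{t+1}\ge\|X_t\|_F^{-2}/C$. Summing proves the second claim.

Let $\hat X_t$ be the coefficients just after the dictionary update. For large $t$,
$$\|\hat X_t\|_F\le(1+C\sqrt{\Delta_t})\|X_t\|_F .$$
For K-SVD this follows from the last claim of Lemma 4. For MOD, the increment $\Psi$ of the dictionary before normalization satisfies $\|\Psi X_t\|_F^2\le\Delta_t$. Lemma 3(b) gives $X_tX_t^T\succeq\nu I/4$, so the rows are rescaled by factors $1+O(\sqrt{\Delta_t})$.

The next coefficient update satisfies $\|\Phi_{t+1}(X_{t+1}-\hat X_t)\|_F^2\le\Delta_t$. By (13), $\|X_{t+1}-\hat X_t\|_F\le C\sqrt{\Delta_t}\|X_{t+1}\|_F$. Hence, for large $t$,
$$\log\|X_{t+1}\|_F-\log\|X_t\|_F\le C\sqrt{\Delta_t}.$$
By the Cauchy–Schwarz inequality, $\sum_{i=t}^{2t-1}\sqrt{\Delta_i}\le\sqrt{t(f_t-f_\infty)}$. If the right side tended to 0, we would have $\|X_t\|_F\le t^{o(1)}$. This contradicts the second claim. ■

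### D. Escape of Sparsenet

MOD and K-SVD slow down near the wall because their coefficients grow. A fixed step does not shrink in this way.

**Theorem 4.** *Fix $\tau\in(0,1]$, and take $r$ and $\kappa$ in Theorem 2 small enough in terms of $k$ and $\tau$. Then $\mathcal V$ contains a non-empty open set of dictionaries from which one Sparsenet iteration with $\alpha=\tau/\nu$ gives $d<1-\tau/4$. After that iteration, each of the three algorithms converges geometrically to $A$.*

*Proof:* Minimize $\tilde F$ on the part of $\mathcal R$ where $\det(\Phi_J^T\Phi_J)$ has a prescribed small positive value. By step 6 of the proof of Theorem 2, the minimum is below $F_*+h$. The minimizer $\Phi$ therefore lies in $\mathcal V$, where $F$ is smooth.

The tangential gradient of the constraint is non-zero, because $\Phi_J$ has full rank and is not orthonormal. Its columns lie in $W=\operatorname{span}\Phi_J$ for $m\in J$ and vanish otherwise. By the Lagrange condition, $G$ has the same form.

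The residuals of the signals in $T_J$ are orthogonal to $W$, so they contribute nothing to $g_m=P_Wg_m$. Lemma 3(c) then gives
$$\|G-E\Lambda\|_F\le11r+O(\sqrt\delta).$$
For $r\le\tau/100$ and small $\kappa$, inequality (5) yields
$$d(\Phi')\le(1-4\tau/9)(1+r)+\tau\big(11r+O(\sqrt\delta)\big)<1-\tau/4 .$$
This remains true near $\Phi$ by continuity. Theorem 1 concludes the proof. ■

## VI. Number of valleys

We now reverse many pairs at once. This requires bounds on each atom rather than on $d$.

**Theorem 5.** *For every $\tau\in(0,1]$ there is $\kappa>0$ with the following property. Consider the random model with $K\mu\le\kappa$. Let $\mathcal M$ be a non-empty family of disjoint pairs $\{i,j\}$, each satisfying $\delta\le\kappa|a_i^Ta_j|$. Almost surely, for all large enough $N$, there is a spurious valley $\mathcal V_{\mathcal M}$ such that:*

1. *it contains no critical point, and $f\ge0.85\,\nu|\mathcal M|$ on it;*
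2. *it contains a non-empty open set from which Sparsenet with $\alpha=\tau/\nu$ converges geometrically to $A$.*

*Different families give disjoint valleys.*

*Proof:* Call *blocks* the pairs of $\mathcal M$ and the remaining single atoms. For a block $J$, let $\Pi_J=\operatorname{span}A_J$. Fix a small $r\le\tau/100$ and put $s=\sqrt{\delta/K}$. Since $\delta\le\kappa\mu$, we have $K\delta\le\kappa^2$ and $\delta\le\kappa s$.

Let $\mathcal R$ be the product of the following compact sets. A single atom satisfies $\|\varphi_m-a_m\|\le s$. A pair $J$ has a plane $W_J$ containing its two atoms, with
$$\|\Phi_J-\Phi_J^\circ\|_F\le r,\qquad \|P_{W_J}-P_{\Pi_J}\|\le s,\qquad \det(A_J^T\Phi_J)\le0 .$$
Define $\tilde F_N$ like $F$, but use $W_J$ in place of $\operatorname{span}\Phi_J$ whenever a support contains the pair $J$.

*1) The blocks almost decouple.* Fix a support $S$. For each block $J$ meeting $S$, let $U_J$ be an orthonormal basis of the line or plane that it contributes, and let $Z_J=(I-U_JU_J^T)A_{S\cap J}$. The columns of $U_J$ and $Z_J$ are within $O(s)$ of $\Pi_J$. Their concatenations $U$ and $Z$ therefore satisfy
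$$\|U^TU-I\|+\|U^TZ\|=O(K\mu+\sqrt\delta),\qquad \|Z\|=O(1). \tag{14}$$
The expected error of a signal with support $S$ is $\|Z\|_F^2-\rho_S$, where $\rho_S=\|P_{\operatorname{span}U}Z\|_F^2$. There are finitely many supports. By the law of large numbers, almost surely $\tilde F_N$ and its derivatives converge uniformly on $\mathcal R$ to those of
$$\tilde F=\frac MK\,\mathbb E_S\big(\|Z\|_F^2-\rho_S\big).$$

Single out one block $J$. Let $U',Z'$ collect the other blocks, and let $P'$ be the projector on $\operatorname{span}U'$. Then
$$\rho_S=\|P'Z'\|_F^2+\|P'Z_J\|_F^2+\Big\|(I-U_J^TP'U_J)^{-1/2}\big[-U_J^TP'Z_J,\ \ U_J^T(I-P')Z'\big]\Big\|_F^2 .$$
Put $\chi(V)=\|[U',Z']^TV\|_F$. By (14), both $\|P'V\|_F$ and $\|Z'^T(I-P')V\|_F$ are $O(\chi(V))$. When $U_J$ moves at unit speed, it follows that
$$|\dot\rho_S|=O\big(\chi(U_J)^2+\chi(Z_J)^2+\chi(\dot U_J)^2+\chi(\dot Z_J)^2\big).$$
Given $S\cap J$, each other block meets $S$ with probability at most $4K/M$. For fixed $V$, the conditional mean of $\chi(V)^2$ is thus
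$$O\big(K\|A\|^2/M+Ks^2\big)\|V\|_F^2=O(\delta)\|V\|_F^2 .$$

With the other blocks fixed, the dependence of $\tilde F$ on a single atom is therefore $\|e_m\|^2+\psi(\varphi_m)$. Its dependence on a pair $J=\{i,j\}$ is
$$(1-q)\|E_J\|_F^2+\psi_i(\varphi_i)+\psi_j(\varphi_j)+q\Big(\|(I-P_{W_J})A_J\|_F^2+\psi(W_J)\Big). \tag{15}$$
Here $q=(K-1)/(M-1)\le\delta$, and all the functions $\psi$ have derivatives $O(\delta)$.

*2) Location of the minimizers.* Consider a minimizer of $\tilde F$. For a single atom, comparison with $a_m$ gives $\|\varphi_m-a_m\|=O(\delta)$.

For a pair, comparison with $(\Phi_J^\circ,\Pi_J)$ and Lemma 5 give $\|\Phi_J-\Phi^\circ_J\|_F<r/2$. As in (9), moving the pair inside $W_J$ along $P_{W_J}E_J$ decreases (15) at a rate of at least $1/2$, everywhere on $\mathcal R$. So at the minimizer the two atoms equal one vector $\varphi$, up to sign.

Let $t=\operatorname{dist}(\varphi,\Pi_J)$ and $w=\|P_{W_J}-P_{\Pi_J}\|$. Replacing $\varphi$ by its normalized projection on $\Pi_J$, and $W_J$ by $\Pi_J$, shows that
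$$t^2+qw^2=O(\delta)(t+qw).$$
Hence $t=O(\delta)$. Next keep $\varphi$, and compare $W_J$ with a plane through $\varphi$ at distance $t$ from $\Pi_J$. This gives $w^2=O(t^2+\delta w+\delta t)$, so $w=O(\delta)$.

All the distance constraints defining $\mathcal R$ are thus strict at the minimizers. By uniform convergence, the same estimates and a uniformly negative directional derivative hold for $\tilde F_N$ when $N$ is large.

*3) The valley.* Suppose that a pair $J$ is singular and $S\supseteq J$. By (14), $\operatorname{span}U$ contains a unit vector $v$ that is close to $\Pi_J$ and orthogonal to $\operatorname{span}\Phi_S$. Since $\|A_S^Tv\|\ge1/2$, the difference $F-\tilde F_N$ has a positive lower bound at such points for large $N$.

Step 6 of the proof of Theorem 2 now applies. We take the pairs $(\Phi,X)$ for which all constraints are strict and $f<\nu(\min\tilde F_N+h)$, with $h$ small. They form a valley, which has no critical point because of the negative directional derivative.

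By (14), an atom that occurs in $S$ without its partner contributes at least $\|e_m\|^2-O(K\mu+\sqrt\delta)$ to the expected error. All other contributions are non-negative. Lemma 5 then gives $\tilde F\ge0.9|\mathcal M|$, and the first claim follows. The pairs of $\mathcal M$ can be read off any dictionary in the valley, so different families give disjoint valleys.

*4) Sparsenet.* From here on, constants may depend on $\tau$. As in Theorem 4, minimize $\tilde F_N$ with the Gram determinant of every pair fixed at a small positive value. The minimizer is in the valley, and all its atoms and planes are within $O(\delta)$ of the corresponding $\Pi_J$.

The Lagrange condition gives $g_m=0$ for single atoms and $g_m\in W_J$ for paired atoms. Derivatives inside $W_J$ do not involve the last term of (15). Therefore
$$g_m=c_me_m+O(\delta)\quad\text{for all }m. \tag{16}$$
Whenever (16) holds and $c_m^2\ge1/3$, identity (4) shows that both $\|e_m\|$ and $\operatorname{dist}(\varphi_m,\Pi_J)$ obey
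$$x'\le(1-\tau/3)\,x+O(\delta). \tag{17}$$
For a large enough constant $L$, one iteration thus maps a neighborhood of our minimizer into the set
$$\Omega:\qquad \|e_m\|\le(1-\tau/4)/\sqrt2,\quad \operatorname{dist}(\varphi_m,\Pi_J)\le L\delta\quad\text{for all blocks }J\text{ and }m\in J.$$

On $\Omega$, inequality (3) gives $\sigma_{\min}(\Phi_J)\ge\tau/8$. So $\operatorname{span}\Phi_J$ is within $s$ of $\Pi_J$ for small $\kappa$, and has bounded derivative with respect to $\Phi_J$. Step 1 only used this closeness to $\Pi_J$, so (15) and the convergence in $N$ remain valid on $\Omega$. Since $q\le\delta$, (16) holds there with a constant independent of $L$.

By (17), $\Omega$ is invariant, and eventually $\max_m\|e_m\|=O(\delta)$. From then on, (3) gives $\sigma_{\min}(\Phi_{S_n})\ge1/2$, and
$$d^2=O(M\delta^2)=O(K\delta)\|A\|^2\le\|A\|^2 .$$
The data are $\delta$-balanced for large $N$ by the law of large numbers. Lemma 3(c) and (5) now give $d(\Phi')\le(1-\tau/2)\,d(\Phi)$. ■

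In an overcomplete tight frame, suitable pairs always exist.

**Corollary 1.** *Fix $\tau\in(0,1]$. There is $\kappa>0$ such that the following holds in the random model, for every unit norm tight frame with $M\ge2D$ and $2\le K\le\kappa/\mu$.*

1. *If $N\ge M^4$, then with probability at least $1-1/M$ there is a valley with the properties of Theorems 2–4.*
2. *Almost surely, for all large $N$, there are at least $2^{M/8}-1$ disjoint valleys with the properties of Theorem 5. In one of them $f>\|Y\|_F^2/10$.*

*Proof:* The Welch bound [14] states that any $M'>D$ unit vectors include two with squared inner product at least $(M'-D)/(D(M'-1))$. For $M'\ge3M/4$ this is at least $1/(3D)$. Removing such pairs one at a time gives at least $M/8$ disjoint pairs with $|a_i^Ta_j|\ge(3D)^{-1/2}$. In particular $M$ is large when $\kappa$ is small.

For each of these pairs, $\delta=2K/D\le6K\mu|a_i^Ta_j|\le6\kappa|a_i^Ta_j|$. The first claim follows from Lemma 2. For the second, apply Theorem 5 to every non-empty subfamily, and note that $\|Y\|_F^2/(\nu M)\to1$. ■

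## VII. Learning with an unknown support

We return to Problem 1, and let the coefficient update compute the best $K$-term approximation of each signal. It is argued in [3] that with this exact sparse coding, the monotonicity of the cost ensures convergence to a local minimum. That conclusion can fail even very close to the generating dictionary.

**Theorem 6.** *Fix an even $K\ge300$. Let $D$ be a power of two, and let $A=[I,\,H/\sqrt D]$ with $H$ the Sylvester–Hadamard matrix. Draw $N=M^4$ signals from the random model with sign coefficients. With probability tending to 1 as $D\to\infty$, there is a non-empty open set of dictionaries with*
$$\max_m\|\varphi_m-a_m\|\le2/\sqrt K$$
*from which MOD and K-SVD with exact sparse coding satisfy the conclusions of Theorem 3. In particular, their iterates $(\Phi_t,X_t)$ have no accumulation point.*

*Proof:* The entries of $H$ are $(-1)^{v\cdot w}$ with $v,w\in\mathbb F_2^{\log_2D}$. Given $K/2$ rows, a fraction at least $2^{-K/2}$ of the columns equal 1 on all of them. So each signal has the following form with probability bounded away from 0:

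- its support $J$ consists of $K/2$ Dirac and $K/2$ Hadamard atoms, with all inner products between the two kinds equal to $D^{-1/2}$;
- its coefficients are $+1$ on the Dirac atoms and $-1$ on the others.

With probability tending to 1, such a signal $n_0$ exists and the data are $\delta$-balanced. Moreover no two supports share more than 8 atoms, since $N^2(K^2/M)^9\to0$.

The set $J$ is then a group with $\gamma=K/(2\sqrt D)$ and $b_{n_0}=\sqrt Kz$. It is linked, because $T_J=\{n_0\}$. As $K\mu$ and $\delta/\gamma$ tend to 0, Theorems 2 and 3 apply with $r$ as small as we like in terms of $K$. In the valley, $\|\varphi_m-a_m\|\le\sqrt{2/K}+r\le2/\sqrt K$. It remains to show that exact sparse coding selects the true supports there.

The signal $y_{n_0}=\sqrt{K\lambda}\,u$ has residual norm at most $9r\sqrt K$ on $J$. By (8), it has residual norm at least $\sqrt{3K\lambda}/2$ on any other support.

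Let $n\ne n_0$. By (7), its residual norm on $S_n$ is at most
$$|z^Tb_n|+r\sqrt K\le8/\sqrt K+r\sqrt K<1/2 .$$
Let $S\ne S_n$ with $|S|\le K$. Every unit vector of $\operatorname{span}\Phi_S$ is within $O(r)$ of $\operatorname{span}(A_S,u)$, with a constant depending on $K$. This follows from (8) if $S\ne J$, and from step 1 of Theorem 2 if $S=J$. The residual norm on $S$ is therefore at least
$$\sqrt{1-3K\mu}\ \min_{t\in\mathbb R}\Big(\sum_{l\notin S}(b_{ln}-tz_l)^2\Big)^{1/2}-O(r).$$

If $S_n\setminus S$ has an element outside $J$, the sum is at least 1. Otherwise $S\supseteq S_n\setminus J$, so $|S\cap J|\le8$. In that case $J$ contains both an element of $S_n\setminus S$ and an element outside $S_n\cup S$. Their two terms sum to at least $1/2$.

In both cases the residual norm on $S$ exceeds $1/2$. So the iterates coincide with those of the known support algorithms, and Theorem 3 applies. ■

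The order $K^{-1/2}$ is optimal. By (3), the least-square coefficients are uniformly bounded on the dictionaries whose atoms are all within $1/(2\sqrt K)$ of those of $A$.

## VIII. Conclusion

Knowing the support and having unlimited noiseless data do not make MOD or K-SVD globally convergent. A group of atoms with the wrong orientation can be trapped behind a singular dictionary, where the algorithms slow down indefinitely although there is no fixed point. We proved that incoherent overcomplete tight frames produce exponentially many such valleys. We also located the nearest ones, and showed that a fixed gradient step succeeds from initializations where every descent algorithm fails.

Several questions remain. Except in the example of Section II-C, we do not estimate the probability that a random start falls into a valley. Our sample sizes are also far larger than the $N=2M$ used in [4], so the success rates measured there are not derived here. Convergence of Sparsenet is proved from an open part of each valley rather than from almost all of it, and only for simultaneous atom updates. Finally, Theorem 6 does not cover Orthogonal Matching Pursuit, which may decline to select a nearly dependent atom.
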